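# Stable approximation on unknown manifolds using deep ReLU neural networks: bounded reach makes the cost of the ambient dimension additive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep ReLU networks approximate Hölder functions on a $d$-dimensional manifold in $\mathbb R^D$ at a rate governed by $d$. The known theorems do not control how the weights change when the manifold moves. We study the cost of requiring a single rule, continuous in the data, that works for all closed $d$-manifolds in $[0,1]^D$ with volume at most $V$ and reach at least $\tau$. For Hölder exponent $\beta\le1$ and accuracy $\varepsilon$ below a threshold independent of $D$, we construct a Lipschitz rule whose networks have $O(\varepsilon^{-d/\beta}+D\log^C D)$ weights, input layer included. The constants depend only on $d,V,\tau$. Conversely, if $V\le1$, $V/\tau^d$ is large and $D\ge d+3$, every continuous rule needs $\Omega(\varepsilon^{-d/\beta}+D)$ parameters, whatever the model, and a network needs a first hidden layer of width at least $D-d$. The reach bound is essential: nearly isometric smooth copies of one manifold already require $\Omega(D\,\varepsilon^{-d/\beta})$ parameters. For regression with Gaussian noise and a design density bounded below, our rule gives the uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ with a constant independent of $D$.

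*Keywords:* Approximation theory, Borsuk–Ulam theorem, deep neural network, Johnson–Lindenstrauss lemma, manifold learning, nonlinear width, stability

*2020 MSC:* 41A25, 41A46, 55M20, 62G08, 68T07

## 1. Introduction

The *manifold hypothesis* is a leading explanation of why deep Neural Networks (NNs) escape the curse of dimensionality. It assumes that data in $\mathbb R^D$ lie on a manifold $\mathcal M$ of dimension $d\ll D$. A series of works [1–6] shows that a $\beta$-Hölder function $f$ on $\mathcal M$ is then approximated by a ReLU NN $f_W$ with $W$ weights so that, up to logarithmic factors,

$$\|f-f_W\|_{L^\infty(\mathcal M)}\le C\,W^{-\beta/d}.\tag{1}$$

The constant in (1) depends on $D$. Labate and Shi [7] removed this dependence from the hidden layers by using a Johnson–Lindenstrauss projection as the input layer. Their exponent involves an effective dimension $d_e$, which grows logarithmically with the volume and the condition number of $\mathcal M$. They point out that their result is an existence theorem, and they single out *stability* as the main obstacle to a numerical procedure [7, Remark 8].

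On a fixed domain, stability is classically expressed by asking that the parameters depend continuously on $f$ [8–10]. Under the manifold hypothesis the domain is unknown too. The parameters should therefore depend continuously on the pair $(\mathcal M,f)$, or on a sample of it.

This requirement conflicts with dimension reduction. Fewer than $D/d_e$ fixed projections with $d_e$ rows have a common kernel, so all of them fail on some manifold. One can pass continuously between more projections by a partition of unity, but keeping an approximant for each one multiplies the size of the NN by their number. It is natural to expect that stability costs $D\,\varepsilon^{-d/\beta}$ weights at accuracy $\varepsilon$. We prove this lower bound when the curvature is not controlled.

Our main result is that *a bound on the reach turns this product into a sum.* Fix $\beta\le1$ and bounds on the volume and the reach. For small $\varepsilon$, and under the nondegeneracy conditions of Theorem 2, the least number of weights allowing a continuous choice satisfies

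$$c\,\big(\varepsilon^{-d/\beta}+D\big)\ \le\ W\ \le\ C\,\big(\varepsilon^{-d/\beta}+D\log^C D\big).\tag{2}$$

Thus, *once $W$ exceeds a threshold nearly linear in $D$, estimate (1) holds with the true dimension $d$, a constant independent of $D$, and weights that are Lipschitz functions of the data.* The width, however, cannot be made independent of $D$ by a stable rule.

The construction shares a single table of function values among many projections. Each projection serves only a small part of $\mathcal M$, and these parts vary continuously with the data. We also show that low-rank matrices can be applied, to high accuracy, by networks of nearly linear size whose weights depend continuously on the matrix.

Section 2 fixes the notation. Section 3 reviews earlier work and states the theorems. The proofs are in Section 4 and Appendix A.

## 2. Notation and Definitions

We write $|x|$ for the Euclidean norm, $\|x\|_p$ for the $\ell^p$ norm and $d_H$ for the Hausdorff distance. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We set $[n]=\{1,\dots,n\}$, $\varrho(t)=t_+=\max\{t,0\}$ and $\chi(t)=\min\{t_+,1\}$. A scalar function acts on a symmetric matrix through its eigenvalues, and this action preserves Lipschitz constants in the Frobenius norm.

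Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

**Definition 1 (Manifold class).** Let $0<\tau\le1$ and $V\ge2\tau^d$. We denote by $\mathfrak M$ the class of smooth compact $d$-dimensional submanifolds without boundary, contained in $[0,1]^D$, with volume at most $V$ and reach at least $\tau$. The last condition means that points at distance less than $\tau$ from the manifold have a unique nearest point on it. We put

$$\kappa=V/\tau^d,\qquad \Lambda=\log(2\kappa D/\tau).$$

**Definition 2 (Hölder ball).** For $\beta\in(0,1]$, $\mathcal H(\beta,\mathcal M)$ is the set of $f:\mathcal M\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|^\beta$.

**Definition 3 (Neural network).** A NN $\Phi$ is a finite sequence of affine maps. Its realization $R(\Phi)$ is their composition, with $\varrho$ applied coordinatewise between consecutive maps. An *architecture* specifies the sizes of the layers and which matrix and bias entries may be nonzero. Its *number of weights* is the number of these entries in all layers, the first included.

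**Definition 4 (Sample).** Let $\Gamma\subset[0,1]^D\times[-1,1]$ be compact, and let $X$ be its projection to $[0,1]^D$. We call $\Gamma$ an *$h$-sample of $\mathcal M$* if $X\subset\mathcal M$ and every point of $\mathcal M$ is within distance $h$ of $X$.

This covers both finite training sets and whole graphs of functions. We compare samples in the Hausdorff distance.

**Definition 5 (Stable scheme).** Let $\mathfrak N$ be a class of manifolds. A *stable scheme on $\mathfrak N$ with $W$ parameters and accuracy $\varepsilon$* consists of a continuous map

$$E:\{\operatorname{graph}f:\ \mathcal M\in\mathfrak N,\ f\in\mathcal H(\beta,\mathcal M)\}\to\mathbb R^W$$

and arbitrary functions $F_\theta:[0,1]^D\to\mathbb R$, $\theta\in\mathbb R^W$, such that $|F_{E(\operatorname{graph}f)}-f|\le\varepsilon$ on $\mathcal M$ for all such $\mathcal M$ and $f$. It is a *network scheme* if $\theta$ is the weight vector of a fixed architecture and $F_\theta$ is its realization.

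## 3. Main Theorems

The work closest to ours falls into three groups.

The first proves that good NNs *exist* for a given manifold or low-dimensional set [1–7]. Nagler and Langer [6] recently obtained optimal bounds in terms of width and depth, with constants depending on $D$. These results do not address continuity with respect to the domain.

The second studies *stability*. DeVore, Howard and Micchelli [8] used the Borsuk–Ulam theorem to show that $W^{-\beta/d}$ is the best rate on a cube when the parameters depend continuously on $f$. Lipschitz versions are developed in [9, 10], and Yarotsky [11] showed that discontinuous choices can double the exponent. In these works the domain is fixed. Hong, Ghoukasian and Kratsios [12] give a stable regression formula from samples, with a ReLU realization.

The third concerns *lower bounds involving the ambient dimension*. Linear spaces that interpolate at any $n$ points of $\mathbb R^D$ can require dimension of order $nD$ for topological reasons [13]. The same product appears in the law of robustness of Bubeck and Sellke [14], which concerns perturbations of the test point.

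To the best of our knowledge, the cost of continuity with respect to an unknown manifold has not been determined before. Our first theorem is the upper bound.

**Theorem 1.** *There are constants $C_0,C_1,C$, depending only on $d$, with the following property. Let $d_e=\lceil C_1\log\kappa\rceil$ and $0<h\le\tau\kappa^{-C_0}$. There are an architecture and a rule $\Gamma\mapsto\Phi_\Gamma$, assigning weights to every $h$-sample of every manifold in $\mathfrak M$, such that the following hold.*

*(i) The depth is at most $C\log^2(\kappa D/h)$, and the number of weights is*

$$W\le C\big(d_e\,V h^{-d}+\kappa^3D\,\Lambda^C\big).\tag{3}$$

*(ii) The weights are bounded by $(\kappa D/h)^C$. Each weight, and each value $R(\Phi_\Gamma)(x)$ with $x\in[0,1]^D$, is a Lipschitz function of $\Gamma$ with constant $(\kappa D/h)^C$.*

*(iii) Let $\Gamma$ be an $h$-sample of $\mathcal M\in\mathfrak M$, let $\beta\in(0,1]$ and $f\in\mathcal H(\beta,\mathcal M)$, and suppose $|y-f(x)|\le\nu$ for all $(x,y)\in\Gamma$. Then*

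$$\max_{x\in\mathcal M}|R(\Phi_\Gamma)(x)-f(x)|\le\big(200\,d_e^{3/2}h\big)^\beta+\nu .$$

**Remark 1.** The rule sees $\Gamma$, but not $\mathcal M$ or $\beta$. The samples compared in (ii) may come from different manifolds. Solving (3) for $h$ shows that, for $W\ge C(\kappa^3D\Lambda^C+\kappa^C)$ and exact data, the error is at most

$$C\,d_e^{3\beta/2}\,(d_eV/W)^{\beta/d}.$$

The effective dimension, which is in the exponent in [7], appears here only in the constant.

The next theorem shows that both terms of (3) are needed, and that the reach is what separates them.

**Theorem 2.** *Let $\beta\in(0,1]$, $D\ge d+3$, $V\le1$, $\kappa\ge C$ and $0<\varepsilon<\tau^\beta/4$.*

*(a) Every stable scheme on $\mathfrak M$ with accuracy $\varepsilon$ has*

$$W\ge c(d,\beta)\,\big(V\varepsilon^{-d/\beta}+\kappa D\big).$$

*(b) In every stable network scheme on $\mathfrak M$ with accuracy $\varepsilon$, the first hidden layer has width at least $D-d$.*

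*(c) There is $\mathcal M_0\in\mathfrak M$ with the following property. For $\eta\in(0,1]$, let $\mathfrak N_\eta$ consist of the manifolds $\phi(\mathcal M_0)\subset[0,1]^D$, where $\phi$ is a smooth diffeomorphism of $\mathbb R^D$ and $\phi,\phi^{-1}$ are $(1+\eta)$-Lipschitz. If $\varepsilon\le\varepsilon_0(d,\beta,\eta,V)$, every stable scheme on $\mathfrak N_\eta$ with accuracy $\varepsilon$ has*

$$W\ge c(d,\beta,\eta)\,D\,V\varepsilon^{-d/\beta}.$$

Let $W_{\rm net}(\varepsilon)$ and $W_{\rm any}(\varepsilon)$ be the least numbers of parameters of a stable network scheme and of an arbitrary stable scheme on $\mathfrak M$ with accuracy $\varepsilon$. The following is the precise form of (2).

**Corollary 1.** *Under the assumptions of Theorem 2, if $\varepsilon\le(\tau\kappa^{-C_0})^\beta$, then*

$$c(d,\beta)\big(V\varepsilon^{-d/\beta}+\kappa D\big)\le W_{\rm any}(\varepsilon)\le W_{\rm net}(\varepsilon)\le C\big(d_e^{3d/2+1}V\varepsilon^{-d/\beta}+\kappa^3D\Lambda^C\big).$$

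*Moreover, $W_{\rm any}(\varepsilon)\le C\big(d_e^{3d/2}V\varepsilon^{-d/\beta}+\kappa D\Lambda^C\big)$.*

**Remark 2.** In this range, $W_{\rm any}$ equals $V\varepsilon^{-d/\beta}+DV\tau^{-d}$ up to logarithmic factors, jointly in $\varepsilon,D,V,\tau$. For NNs, a further factor $\kappa^2$ remains in the second term.

The lower bounds concern one rule that succeeds on the whole class. They do not apply to a random projection that may fail, for each draw, on some manifolds. The fixed ingredients of our rule are shown to exist by the probabilistic method, and we make no claim about running time or gradient descent.

We finally consider regression. Let $Y_i=f_0(X_i)+\varepsilon_i$ for $i\in[n]$, where the $X_i$ are i.i.d. with law $\mu$ on $\mathcal M$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the $X_i$. Put

$$h=(V\log n/n)^{1/(2\beta+d)},\qquad K_{il}=\big(1-|X_i-X_l|/(2h)\big)_+ .$$

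Let $\tilde Y_i$ be $\sum_lK_{il}Y_l/\sum_lK_{il}$, truncated to $[-1,1]$. By McShane's theorem, each weight in Theorem 1 extends to a Lipschitz function of arbitrary nonempty compact sets $\Gamma$. We define $\widehat f=R(\Phi_\Gamma)$ with $\Gamma=\{(X_i,\tilde Y_i)\}_{i\in[n]}$. The weights of this estimator are deterministic, locally Lipschitz functions of the observations.

**Theorem 3.** *Let $\mathcal M\in\mathfrak M$ and $f_0\in\mathcal H(\beta,\mathcal M)$. Suppose that $\mu$ has density at least $\alpha/V$ with respect to the volume measure, where $\alpha>0$. If $n\ge n_0(d,\beta,V,\tau,\alpha)$, then with probability at least $1-2/n$,*

$$\max_{x\in\mathcal M}|\widehat f(x)-f_0(x)|\le C\big(d_e^{3\beta/2}+\sigma\alpha^{-1/2}\big)\Big(\frac{V\log n}{n}\Big)^{\beta/(2\beta+d)}.$$

**Remark 3.** This is Stone's optimal uniform rate in dimension $d$ [15]. Neither the constant nor $n_0$ depends on $D$. Stability thus costs additional weights, but does not slow the statistical rate.

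## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

We begin with standard facts about the reach; see [16, Theorem 4.18], [17, Proposition 6.1 and Lemma 5.3] and [18].

**Lemma 1.** *A closed submanifold has reach at least $\tau$ if and only if*

$$\operatorname{dist}(y-x,T_x\mathcal M)\le|y-x|^2/(2\tau)\quad\text{for all }x,y\in\mathcal M.\tag{4}$$

*In that case, for $x\in\mathcal M$ and $v\in T_x\mathcal M$,*

$$|\exp_x(v)-x-v|\le|v|^2/(2\tau),\tag{5}$$

*and $cr^d\le\operatorname{vol}(\mathcal M\cap B(x,r))\le Cr^d$ for $r\le\tau/4$.*

Consequently, for $r\le\tau/2$, an $r$-separated subset of $\mathcal M\in\mathfrak M$ has at most $CVr^{-d}$ points. If $r\le s\le\tau/8$, at most $C(s/r)^d$ of them lie within distance $s$ of a given point of $\mathcal M$.

A *direction* of $\mathcal M$ is a vector $(y-x)/|y-x|$ with $x\ne y$ in $\mathcal M$. All directions can be read from long chords of a sample.

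**Lemma 2.** *Let $X$ be the set of inputs of an $h$-sample of $\mathcal M\in\mathfrak M$, and let $8h\le r\le\tau/8$. Every direction of $\mathcal M$ is within $3r/\tau+4h/r$ of $(y'-x')/|y'-x'|$ for some $x',y'\in X$ with $|y'-x'|\ge r/2$.*

*Proof.* We use the inequality $\big|u/|u|-u'/|u'|\big|\le2|u-u'|/|u|$. Let $s=(y-x)/|y-x|$. If $|y-x|\ge r$, take points of $X$ nearest to $x$ and $y$.

Otherwise, by (4), $s$ is within $r/\tau$ of a unit vector $v\in T_x\mathcal M$. Take points $x',y'\in X$ nearest to $x$ and $\exp_x(rv)$. By (5), $|y'-x'-rs|\le3r^2/(2\tau)+2h<r/2$, and both claims follow. □

We make continuous choices from convex sets by means of the Steiner point [19].

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^n$ be compact and convex. Let $g(z,y)$ be convex and continuous in $y\in\mathcal K$, and $L$-Lipschitz in a parameter $z$ from a metric space. Suppose that $\min_yg(z,y)\le1/2$ for all $z$. Then there is a map $z\mapsto y(z)\in\mathcal K$ with $g(z,y(z))\le1$ and Lipschitz constant at most $2nL\operatorname{diam}\mathcal K$.*

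*Proof.* Let $\mathcal K_z=\{y\in\mathcal K:g(z,y)\le1\}$, and let $z,z'$ be at distance $\delta$. Move $y\in\mathcal K_z$ a fraction $\min\{1,2L\delta\}$ of the way to a minimizer of $g(z',\cdot)$. By convexity, the result is in $\mathcal K_{z'}$. Hence $d_H(\mathcal K_z,\mathcal K_{z'})\le2L\delta\operatorname{diam}\mathcal K$.

The Steiner point of $\mathcal K_z$ is $n$ times the spherical average of $u\max_{y\in\mathcal K_z}\langle u,y\rangle$. It belongs to $\mathcal K_z$ and is $n$-Lipschitz for $d_H$. □

Fix an integer $q\le C\kappa$ such that every $10^{-4}\tau$-separated subset of a manifold in $\mathfrak M$ has at most $q/2$ points. The next lemma counts low-rank images of manifolds by covering them with tangent discs, as in [20, 21]. The exponent $d/2$, rather than $d$, is what makes Theorem 1 possible.

**Lemma 4.** *For $0<\eta\le\tau$ there is a family $\mathcal T_\eta$ of pairs $(B,T)$, called templates, with $B\in\mathbb R^{D\times q}$, $\|B\|\le1$, $T\subset\mathbb R^q$, $\#T\le CV\eta^{-d}$ and*

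$$\log\#\mathcal T_\eta\le C\big(\kappa D+\kappa^2(\tau/\eta)^{d/2}\big)\log(2D/\eta),\tag{6}$$

*having the following property. Let $\mathcal M\in\mathfrak M$, and let $P$ be symmetric with $\|P\|\le1$ and rank at most $q$. Let $U\in\mathbb R^{D\times q}$ be such that $UU^\top$ is the orthogonal projection onto the range of $P$. Then some template satisfies*

$$\|PU-B\|\le\eta/(2D),\qquad d_H(U^\top\mathcal M,T)\le\eta .$$

*For this template, if $x\in\mathcal M$, $t\in T$, $|U^\top x-t|\le\eta$ and $\|G\|\le\sqrt D$, then*

$$|GPx-GBt|\le(\|GP\|+1)\,\eta .\tag{7}$$

*Proof.* Take $B$ from an $\eta/(2D)$-net of the operator norm unit ball. Such a net has at most $(1+4D/\eta)^{qD}$ elements.

Let $\eta'=\eta/10$ and $s=\sqrt{\eta'\tau}$. A maximal $s$-separated subset of $\mathcal M$ has at most $C\kappa(\tau/\eta)^{d/2}$ points. By (4) and (5), the union of the tangent discs of radius $s$ at these points is within Hausdorff distance $\eta'/2$ of $\mathcal M$.

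The image of each disc under $U^\top$ is described by the images of its center and of $d$ orthonormal tangent vectors. Round these to an $(\eta'/d)$-net of the ball of radius $\sqrt D$ in $\mathbb R^q$. The resulting union is within $3\eta'$ of $U^\top\mathcal M$. The net has at most $(3d\sqrt D/\eta')^q$ points, which gives (6).

For each union that occurs, fix a maximal $7\eta'$-separated subset $T$. Then $d_H(U^\top\mathcal M,T)\le\eta$. The points of $T$ correspond to $\eta'$-separated points of $\mathcal M$, which bounds $\#T$.

Finally, $GPx-GBt=GPU(U^\top x-t)+G(PU-B)t$ and $|t|\le2\sqrt D$. This proves (7). □

Our last tool is proved in Appendix A. The usual product of two thin matrices cannot replace it, since the factors cannot be chosen continuously.

**Theorem 4.** *Let $D,D',q,L\in\mathbb N$ and $n=D+D'$. There is an architecture with at most $Cq^2nL\log^4n$ weights and depth at most $CL\log n$, where $C$ is absolute, with the following property. To every $A\in\mathbb R^{D'\times D}$ with $\|A\|\le1$ and rank at most $q$, one can assign weights realizing a linear map $\widehat A$ with*

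$$\|\widehat A-A\|\le5\cdot2^{-L}.$$

*The weights and $\widehat A$ are bounded by $(2^Lqn)^C$, and are Lipschitz in $A$ with that constant.*

**Proof of Theorem 1.** Steps 1 and 2 produce many linear maps, at least half of which embed $\mathcal M$. Steps 3 and 4 divide $\mathcal M$ among them. Step 5 stores the pieces, and Steps 6 and 7 build and analyze the NN.

Write $m=d_e$, and let $\Gamma$ be an $h$-sample of $\mathcal M\in\mathfrak M$ with inputs $X$. Since $\kappa\ge2$, a large $C_0$ makes $qh/\tau$ and $m^{3/2}h/\tau$ as small as we need.

**Step 1: a low-rank map.** Let $\rho=10^{-4}\tau$. Apply Lemma 3 to

$$\mathcal K=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le q/2\},\qquad g(\Gamma,Q)=\max_{x\in X}\frac{x^\top(I-Q)x}{2\rho^2}.$$

The orthogonal projection onto the span of a maximal $\rho$-separated subset of $\mathcal M$ lies in $\mathcal K$ and has $g\le1/2$. We obt a matrix $Q$ that depends only on $\Gamma$. Set $P=(2Q-I)_+$. Then $0\preceq P\preceq I$ and $\operatorname{rank}P\le2\operatorname{tr}Q\le q$.

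For $x\in X$ we have $|(I-Q)^{1/2}x|\le\sqrt2\rho$. Lemma 2 with $r=\tau/100$ then gives $|(I-Q)^{1/2}s|\le0.1$ for every direction $s$. Thus $s^\top Ps\ge s^\top(2Q-I)s\ge0.98$, and

$$0.9|x-y|\le|P(x-y)|\le|x-y|\qquad(x,y\in\mathcal M).\tag{8}$$

**Step 2: a fixed family of projections.** Let $G_1,\dots,G_J$ be $m\times D$ matrices with entries $\pm m^{-1/2}$, to be chosen. Note that $\|G_j\|\le\sqrt D$. Put $A_j=G_jP$ and $r=\tau/(2400\sqrt q)$, and define

$$e_j=\max_{x,x'\in X}\Big(\big||A_j(x-x')|-|x-x'|\big|-\tfrac14|x-x'|\Big),$$

$$\lambda_j=\chi\Big(2-\frac{20e_j}{r}\Big)\,\chi\Big(2-\frac{\|A_j\|}{10\sqrt q}\Big).$$

Suppose $\lambda_j>0$. Then $e_j<r/10$, so $A_j$ changes the length of a chord of $X$ of length at least $r/2$ by a relative amount at most $0.45$. Also $20\sqrt q\,(3r/\tau+4h/r)\le0.05$. By Lemma 2,

$$\lambda_j>0\ \Longrightarrow\ \|A_j\|\le20\sqrt q\ \text{ and }\ \tfrac12|x-y|\le|A_j(x-y)|\le\tfrac32|x-y|\ \text{ on }\mathcal M.\tag{9}$$

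We claim that the $G_j$ can be fixed once and for all so that

$$J\le C(\kappa D+\kappa^{2+d/2})\Lambda,\qquad\#\{j:\lambda_j=1\}\ge J/2\ \text{ for every }\Gamma.\tag{10}$$

Let $\eta=r/(400\sqrt q)$. Say that $G$ *suits* $(B,T)\in\mathcal T_\eta$ if $\|GB\|\le5\sqrt q$ and $\big||Gv|-|v|\big|\le|v|/10$ for all $v\in B(T-T)$.

Let $G$ have independent random signs. The second condition fails for a given $v$ with probability at most $2e^{-m/500}$ [22], and $\#T\le\kappa^C$. Moreover, $\mathbb E\|GB\|_F^2\le q$. So, if $C_1$ is large, $G$ suits a given template with probability at least $0.9$.

By Hoeffding's inequality, fewer than half of $J$ independent copies suit it with probability at most $e^{-0.32J}$. With $J=\lceil4\log\#\mathcal T_\eta\rceil+1$, we can therefore fix $G_1,\dots,G_J$ so that every template is suited by at least half of them. The bound on $J$ follows from (6).

Suppose $G_j$ suits the template of $(\mathcal M,P)$. Then $\|A_j\|\le\|G_jPU\|\le6\sqrt q$. For $x,x'\in X$, choose $t,t'\in T$ within $\eta$ of $U^\top x,U^\top x'$, and put $v=B(t-t')$. Applying (7) to $I$ and to $G_j$ gives

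$$|P(x-x')-v|\le4\eta,\qquad|A_j(x-x')-G_jv|\le14\sqrt q\,\eta .$$

Together with (8), this yields $e_j\le19\sqrt q\,\eta\le r/20$. Hence $\lambda_j=1$, which proves (10).

**Step 3: choosing cells.** We use shifted grids, as in [23]. Let $\ell=24mh$ and

$$\mathcal L=\bigcup_{i=0}^{2m-1}2\ell\Big(\mathbb Z^m+\frac{i}{2m}(1,\dots,1)\Big).$$

Each of these $2m$ disjoint lattices is the set of centers of a tiling by cubes of side $2\ell$. In each coordinate, the faces of the tilings are spaced $24h$ apart. So each coordinate of a point $z\in\mathbb R^m$ is at distance less than $12h$ from the faces of at most one tiling. It follows that

$$\#\{\gamma\in\mathcal L:\|z-\gamma\|_\infty\le\ell-12h\}\ge m,\qquad\#\{\gamma\in\mathcal L:\|z-\gamma\|_\infty<\ell\}\le2m.\tag{11}$$

A *cell* is a pair $a=(j,\gamma)\in[J]\times\mathcal L$. Let $H=mJ$, and give each cell a fixed priority $\xi_a\in[H]$, to be chosen. Define

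$$s_a(x)=\frac{\lambda_j}{\xi_a}\,\chi\Big(\frac{\ell-6h-\|A_jx-\gamma\|_\infty}{h}\Big),\qquad S(x)=\max_as_a(x),$$

$$w_a=\max_{x\in X}\Big(\frac{2s_a(x)}{S(x)}-1\Big)_+\in[0,1].$$

This is a continuous form of min-wise hashing [24]. By (10) and (11), $S\ge1/H$ everywhere. We call $a$ *active* if $w_a>0$. An active cell has $\lambda_j>0$ and $\|\gamma\|_\infty\le D+\ell$. Taking a cell that attains $S(x)$, we see that

$$\text{every }x\in X\text{ has a cell with }w_a=1\text{ and }\|A_jx-\gamma\|_\infty\le\ell-6h.\tag{12}$$

**Step 4: few cells are active.** We claim that the priorities can be fixed so that, for every $\Gamma$, the number of active cells is at most an integer

$$N_*\le C\big(Vh^{-d}+\kappa D\Lambda^C\big).\tag{13}$$

Now let $\eta=h/(20\sqrt q)$. The *type* of $(\mathcal M,\Gamma)$ consists of a template $(B,T)\in\mathcal T_\eta$ for $(\mathcal M,P)$, together with the sets

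$$\mathcal J_1=\{j:\lambda_j=1\},\qquad\mathcal J_+=\{j:\lambda_j>0\}.$$

There are at most $3^J\#\mathcal T_\eta$ types, and they do not depend on the priorities.

For each type that occurs, fix a maximal $h$-separated set $T'\subset T$. For $t\in T'$ put

$$I_t=\{(j,\gamma):\ j\in\mathcal J_1,\ \|G_jBt-\gamma\|_\infty\le\ell-12h\},$$

$$I_t^+=\{(j,\gamma):\ j\in\mathcal J_+,\ \|G_jBt-\gamma\|_\infty<\ell\}.$$

These sets depend only on the type. By (10) and (11), $I_t\subset I_t^+$, $\#I_t\ge H/2$ and $\#I_t^+\le2H$. Define

$$\xi_t^*=\min_{a\in I_t}\xi_a,\qquad N_t=\#\{a\in I_t^+:\xi_a<2\xi_t^*\}.$$

Let $(\mathcal M,\Gamma)$ have this type, and choose $x_t\in\mathcal M$ with $|U^\top x_t-t|\le\eta$. The $x_t$ are $h/2$-separated, so $\#T'\le CVh^{-d}$. Every $x\in\mathcal M$ satisfies $|U^\top(x-x_t)|\le h+2\eta$ for some $t\in T'$, and then $|x-x_t|\le2h$ by (8). For $j\in\mathcal J_+$, (7) and (9) give

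$$|A_jx_t-G_jBt|\le2h,\qquad|A_jx-G_jBt|\le5h .$$

Thus $s_a(x)=1/\xi_a$ for $a\in I_t$, and $s_a(x)=0$ for $a\notin I_t^+$. If $s_a(x)>S(x)/2$, it follows that $a\in I_t^+$ and $\xi_a<2\xi_t^*$. Hence at most $\sum_tN_t$ cells are active, for every $\Gamma$ of this type.

Let the $\xi_a$ be independent and uniform on $[H]$, and let $u\in\mathbb N$. Then $\mathbb P(\xi_t^*>u)\le e^{-u/2}$. The number of $a\in I_t^+$ with $\xi_a\le2u$ is binomial with mean at most $4u$. By Chernoff's bound,

$$\mathbb P(N_t\ge12u)\le e^{-u/2}+e^{-5u}.$$

So $\mathbb Ee^{c_1N_t}\le2$ for an absolute constant $c_1>0$.

The variable $N_t$ depends only on the priorities in $I_t^+$. If $I_t^+$ meets $I_{t'}^+$, then (9) gives $|x_t-x_{t'}|\le4\ell\sqrt m+8h\le\tau/8$. By Lemma 1, for each $t$ this happens for at most $\Delta=\lceil Cm^{3d/2}\rceil$ indices $t'$, including $t$ itself. Greedy coloring splits $T'$ into $\Delta$ classes, in each of which the $N_t$ are independent. Hölder's inequality gives

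$$\mathbb E\exp\Big(\frac{c_1}{\Delta}\sum_tN_t\Big)\le2^{\#T'/\Delta}.$$

By Markov's inequality and a union bound, some choice of priorities satisfies, for all types at once,

$$\sum_tN_t\le C\big(Vh^{-d}+\Delta\,(J+\log\#\mathcal T_\eta)\big).$$

We fix this choice.

It remains to simplify. Put $\zeta=\tau/h$, so that $Vh^{-d}=\kappa\zeta^d$. We have $\Delta\le C\Lambda^{3d/2}$ and, by (6),

$$\log\#\mathcal T_\eta\le C\big(\kappa D+\kappa^{2+d/4}\zeta^{d/2}\big)(\Lambda+\log\zeta).$$

For $u\ge1$ we use the elementary bounds

$$u\log\zeta\le\zeta+u\log u,\qquad u\,\zeta^{d/2}(1+\log\zeta)\le C(\zeta^d+u^4).\tag{14}$$

With (10), they give $\sum_tN_t\le C(Vh^{-d}+\kappa D\Lambda^C+(\kappa\Lambda)^C)$, with constants independent of $C_0$. Finally, $(\kappa\Lambda)^C\le\kappa^{2C}+\Lambda^{2C}$, and $\kappa^{2C}\le\zeta$ when $C_0$ is large. This proves (13).

**Step 5: storing the cells.** From now on we keep only the finitely many cells with $\|\gamma\|_\infty\le D+\ell$. Let $\psi(z)=2(\|z\|_\infty/\ell-1)_+$. The *value* of $a=(j,\gamma)$ is

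$$v_a=\max\Big\{-1,\ \max_{(x,y)\in\Gamma}\big(y-\psi(A_jx-\gamma)\big)\Big\}\in[-1,1].$$

Fix an order of the cells in which $j$ is nondecreasing, and let $b=\lceil N_*/J\rceil$. Assign to $a$ the interval $[o_a,o_a+3w_a]$, where

$$o_a=3bj+3\sum_{a'<a}w_{a'}.$$

These intervals have disjoint interiors and lie in $[1,6bJ]$. Those with the same $j$ fill an interval $\mathcal I_j$. Consecutive $\mathcal I_j$ are at distance $3b$.

For each integer $p\in[6bJ]$, called a *register*, let

$$\mu_{a,p}=\chi\big(\min\{p-o_a,\ o_a+3w_a-p\}\big).$$

For each $p$, at most one $\mu_{a,p}$ is positive. If $w_a=1$, then $\mu_{a,p}=1$ for some $p$. Register $p$ stores

$$\bar\gamma_p=\sum_{a=(j,\gamma)}\chi(2\mu_{a,p})\,\gamma,\qquad\bar v_p=-1+\sum_a(2\mu_{a,p}-1)_+(v_a+1).$$

The registers are grouped in blocks, with $p$ in block $i(p)=\lceil p/b\rceil$. Block $i\in[6J]$ stores

$$\bar A_i=\sum_j\chi\big(2-\operatorname{dist}(ib,\mathcal I_j)/b\big)A_j .$$

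If $p\in\mathcal I_j$, then $i(p)b$ is within $b$ of $\mathcal I_j$ and at least $2b$ from the other intervals. Hence $\bar A_{i(p)}=A_j$. We obtain two properties.

- **(S1)** If $\bar v_p>-1$, there is an active cell $a=(j,\gamma)$ with $\bar A_{i(p)}=A_j$, $\bar\gamma_p=\gamma$ and $\bar v_p\le v_a$.
- **(S2)** If $w_a=1$, there is a register $p$ with $\bar A_{i(p)}=A_j$, $\bar\gamma_p=\gamma$ and $\bar v_p=v_a$.

**Step 6: the network and its error.** Stack the $\bar A_i$ into a matrix $\bar A\in\mathbb R^{6Jm\times D}$. It factors through $P$, so its rank is at most $q$. Each $\bar A_i$ involves at most two of the $A_j$, so $\|\bar A\|\le5\sqrt{JD}$.

Apply Theorem 4 to $\bar A/(5\sqrt{JD})$ with $L=\lceil\log_2(25D\sqrt J/h)\rceil$, and rescale the output. We obtain maps $\widehat A_i$ with $|\widehat A_ix-\bar A_ix|\le h$ on $[0,1]^D$. The NN $\Phi_\Gamma$ computes

$$F(x)=\max_{p\in[6bJ]}\Big(\bar v_p-\psi\big(\widehat A_{i(p)}x-\bar\gamma_p\big)\Big).\tag{15}$$

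Let $x\in\mathcal M$. Choose $(x',y')\in\Gamma$ with $|x-x'|\le h$, and let $a$ be the cell given by (12) for $x'$. Then $v_a\ge y'$. By (9), the register given by (S2) satisfies $\|\widehat A_{i(p)}x-\gamma\|_\infty\le\ell-6h+\tfrac32h+h\le\ell$. Therefore

$$F(x)\ge y'\ge f(x)-h^\beta-\nu .$$

Conversely, terms of (15) that are at most $-1$ do not exceed $f(x)$. Any other term has $\bar v_p>-1$, and the cell given by (S1) satisfies $\|A_jx-\gamma\|_\infty\le2\ell+h$. Since $v_a>-1$, there is $(x'',y'')\in\Gamma$ with $v_a\le y''$ and $\|A_jx''-\gamma\|_\infty\le2\ell$. By (9),

$$|x-x''|\le2\sqrt m\,(4\ell+h)\le200m^{3/2}h .$$

So the term is at most $y''\le f(x)+(200m^{3/2}h)^\beta+\nu$. This proves (iii).

**Step 7: size and stability.** Since $\max\{u,v\}=\varrho(u-v)+\varrho(v)-\varrho(-v)$, the maximum of $k$ numbers needs $O(k)$ weights and depth $O(\log k)$. Given the vectors $\widehat A_ix$, formula (15) therefore needs at most $CmbJ\le Cm(N_*+J)$ weights. The numbers $\bar\gamma_p$ and $\bar v_p$ enter linearly in the biases.

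The subnetwork from Theorem 4 has $n=D+6Jm$ and $L\le C(\Lambda+\log\zeta)$. By (10), it has at most $C(\kappa^3D+\kappa^C)\Lambda^C(\Lambda+\log\zeta)$ weights. Using (13) and (14), and absorbing powers of $\kappa$ as in Step 4, we obtain (3). The depth is at most $C(L\log n+\log(mbJ))$. This proves (i).

Call a quantity *tame* if it is bounded by $(\kappa D/h)^C$ and Lipschitz in $\Gamma$ with that constant. Lemma 3 shows that $P$ is tame, and so are the $A_j$. Maximizing a jointly Lipschitz function over $X$ or $\Gamma$ gives a Lipschitz function for $d_H$, and the only variable denominator is $S\ge1/H$. Hence $\lambda_j$, $w_a$ and $v_a$ are tame.

When two samples are compared, each sum over cells in Step 5 has at most $2N_*$ terms that are nonzero for either sample. So $o_a$, $\bar\gamma_p$, $\bar v_p$ and $\bar A$ are tame. Since $2^L\le(\kappa D/h)^C$, Theorem 4 and (15) give (ii). □

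### 4.2. Proofs of Theorem 2 and Corollary 1

The Borsuk–Ulam theorem [25] states that a continuous map $S^{k-1}\to\mathbb R^W$ with $W<k$ takes the same value at two antipodal points. It applies equally to the unit sphere of any norm on $\mathbb R^k$.

**Proof of Theorem 2.** We place the origin at the center of the cube and let $e_1,\dots,e_D$ be the standard basis. Fix a smooth closed hypersurface $\Sigma\subset\mathbb R^{d+1}$ that contains $[-1,1]^d\times\{0\}$ and is invariant under $x_1\mapsto-x_1$, such as the boundary of a rounded box.

Let $\mathcal M_0=\ell_0\Sigma$ with $\ell_0=cV^{1/d}$. Take $c$ so small that $\mathcal M_0$ has volume at most $2^{-d}V$ and its $\ell_0$-neighborhood lies in $B(0,1/2)$. Its reach is a constant multiple of $\ell_0$. So $\kappa\ge C$ ensures that $\mathcal M_0\in\mathfrak M$ and $\ell_0\ge\tau$.

**Step 1: varying the function.** This is the argument of [8]. Let $r=(4\varepsilon)^{1/\beta}\le\tau$. Choose $k\ge(\ell_0/r)^d$ points $p_i$, at mutual distances at least $2r$, in the flat part of $\mathcal M_0$. For $\|v\|_\infty=1$, the function

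$$f_v(x)=\tfrac12\sum_iv_i\,(r-|x-p_i|)_+^\beta$$

belongs to $\mathcal H(\beta,\mathcal M_0)$, and $\|f_v-f_{-v}\|_\infty=4\varepsilon$. So $f_v$ and $f_{-v}$ never receive the same parameters. The Borsuk–Ulam theorem gives $W\ge k\ge c(d,\beta)V\varepsilon^{-d/\beta}$.

**Step 2: varying the manifold.** We use the classical spiral maps; cf. [26]. Given $\eta\in(0,1]$, choose $\Theta=\Theta(\eta)>1$ and a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ with

$$\vartheta=\pi/2\text{ on }[0,1],\qquad\vartheta=0\text{ on }[\Theta,\infty),\qquad|s\vartheta'(s)|\le\eta .$$

For $0<r\le\ell_0/\Theta$, choose $k\ge(\ell_0/(2\Theta r))^d$ points $p_i\in[-\ell_0/2,\ell_0/2]^d\times\{0\}$ at mutual distances at least $2\Theta r$.

Let $u=(u_1,\dots,u_k)$ be unit vectors orthogonal to $\mathbb R^{d+1}$. Let $O_i(t)$ be the rotation by the angle $t$ that turns $e_1$ towards $u_i$. Define

$$\phi_u(x)=p_i+O_i\big(\vartheta(|x-p_i|/r)\big)(x-p_i)\quad\text{if }|x-p_i|<\Theta r,$$

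and $\phi_u(x)=x$ elsewhere. The inverse of $\phi_u$ is obtained by changing the sign of $\vartheta$. Differentiating shows that both maps are $(1+\eta)$-Lipschitz, and that the second derivative of $\phi_u$ has norm at most $C(\eta)/r$.

Thus $\mathcal M_u=\phi_u(\mathcal M_0)$ belongs to $\mathfrak N_\eta$ and has volume at most $V$. By Taylor's formula and (4) for $\mathcal M_0$,

$$\operatorname{dist}\big(\phi_u(y)-\phi_u(x),T_{\phi_u(x)}\mathcal M_u\big)\le\frac{C(d,\eta)}r\,|\phi_u(y)-\phi_u(x)|^2 .$$

So $\mathcal M_u$ has reach at least $c(d,\eta)r$. Put

$$g(x)=\tfrac12\max_i\big(\tfrac r2-|x-p_i-\tfrac r2e_1|\big)_+^\beta,\qquad f_u=g\circ\phi_u^{-1}\in\mathcal H(\beta,\mathcal M_u).$$

The graph of $f_u$ depends continuously on $u$.

Suppose $u_i'=-u_i$ for some $i$. Then the point

$$z=p_i+\tfrac r2u_i=\phi_u(p_i+\tfrac r2e_1)=\phi_{u'}(p_i-\tfrac r2e_1)$$

lies on both manifolds, with $f_u(z)=\frac12(r/2)^\beta$ and $f_{u'}(z)=0$. If $\varepsilon<\frac14(r/2)^\beta$, the two functions must receive different parameters.

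Let $k'=D-d-2$. For $v\in(\mathbb R^{k'})^k$ with $\max_i|v_i|=1$, set $u_i(v)=(v_i,\sqrt{1-|v_i|^2})$. Then $u_i(-v)=-u_i(v)$ for at least one $i$. By the Borsuk–Ulam theorem, any stable scheme with accuracy $\varepsilon<\frac14(r/2)^\beta$ on a class containing all $\mathcal M_u$ has

$$W\ge kk'\ge c(d,\eta)\,D\,Vr^{-d}.$$

Take $\eta=1$ and let $r\ge2\tau$ be a sufficiently large constant multiple of $\tau$, which is allowed when $\kappa\ge C$. Then all $\mathcal M_u$ lie in $\mathfrak M$, and $W\ge c\kappa D$. With Step 1, this proves (a). Taking instead any $\eta$ and $r=2(8\varepsilon)^{1/\beta}$ proves (c).

**Step 3: the width.** Let $v\in S^{D-d-1}$ be a unit vector orthogonal to $e_2,\dots,e_{d+1}$. Let $\mathcal M_v$ be the image of $\mathcal M_0$ under the linear isometry that fixes these vectors and sends $e_1$ to $v$. Put $f_v(x)=|\langle x,v\rangle|^\beta$. The pairs $(\mathcal M_v,f_v)$ and $(\mathcal M_{-v},f_{-v})$ coincide.

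Hence the matrix $A(v)\in\mathbb R^{N\times D}$ of the first layer is continuous and even, and $v\mapsto A(v)v$ is odd. If $N<D-d$, this map has a zero. For that $v$, the NN takes the same value at the points $0$ and $\ell_0v$ of $\mathcal M_v$. The values of $f_v$ there differ by $\ell_0^\beta>2\varepsilon$, a contradiction. This proves (b). □

**Proof of Corollary 1.** The first chain follows from Theorem 2(a) and from Theorem 1, applied to $\Gamma=\operatorname{graph}f$ with $h=\varepsilon^{1/\beta}/(200d_e^{3/2})$.

The NN $\Phi_\Gamma$ is determined by the tuple $\big(P,(w_a,w_av_a)_a\big)$, which is continuous in $\Gamma$. Since $\operatorname{rank}P\le q$ and at most $N_*$ cells are active, these tuples lie in a compact semialgebraic set of dimension at most $k=qD+2N_*$. By the Menger–Nöbeling theorem [27], a compact metric space of dimension at most $k$ embeds in $\mathbb R^{2k+1}$. The last claim now follows from (13). □

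### 4.3. Proof of Theorem 3

Fix a maximal $h/2$-separated subset of $\mathcal M$. For $n\ge n_0$ it has at most $n$ points, and $h\le\tau\kappa^{-C_0}$. By Lemma 1, the ball of radius $h/2$ around each of its points contains on average at least

$$c\alpha nh^d/V=c\alpha h^{-2\beta}\log n$$

of the $X_i$. By Chernoff's bound, for $n\ge n_0$ all these balls contain at least half that number, with probability at least $1-1/n$.

On this event $\Gamma$ is an $h$-sample of $\mathcal M$, and $\sum_lK_{il}\ge c\alpha h^{-2\beta}\log n$ for all $i$. Conditionally on the design, $\sum_lK_{il}\varepsilon_l/\sum_lK_{il}$ is Gaussian with variance at most $\sigma^2/\sum_lK_{il}$. With probability at least $1-1/n$, all $n$ of these averages are at most $C\sigma\alpha^{-1/2}h^\beta$ in absolute value.

The bias of each local average is at most $(2h)^\beta$, and truncation does not increase the error. The result follows from Theorem 1(iii) with $\nu=(2h)^\beta+C\sigma\alpha^{-1/2}h^\beta$. □

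## Appendix A. Proof of Theorem 4

All constants here are absolute. Let $N$ be a power of two with $2n\le N<4n$. We use two published results.

**Proposition 1** (Guédon, Mendelson, Pajor and Tomczak-Jaegermann [28], for the Walsh system). *There is a matrix $F\in\mathbb R^{N\times n}$, consisting of $n$ columns of the orthogonal Walsh–Hadamard matrix, such that $\|Fv\|_1\ge\sqrt N|v|/K$ for all $v$, where $1\le K\le C\log N$.*

**Proposition 2** (Batson, Spielman and Srivastava [29], for the complete graph). *For $0<\delta<1$ there is a symmetric $\Omega\in\mathbb R^{N\times N}$ with at most $CN/\delta^2$ nonzero entries and $\|\Omega-\mathbf 1\mathbf 1^\top\|\le\delta N$.*

Take $\delta=1/(16qK^2)$. For symmetric matrices $y$ supported on the nonzero entries of $\Omega$, put $Y(y)=F^\top yF$. By the fast Walsh–Hadamard transform, $Y(y)$ is a product of $O(\log N)$ sparse matrices with fixed supports and at most $Cq^2N\log^4N$ entries in total. Only the entries of $y$ vary.

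**Step 1: rough approximation.** The support function of $F^\top[-1,1]^N$ is $\|F\cdot\|_1$. So every unit vector $v$ has a Kashin representation [30], that is, $v=F^\top a$ with $\|a\|_\infty\le K/\sqrt N$. The matrix $y=\operatorname{diag}(a)\,\Omega\operatorname{diag}(a)$ has entries of size at most $2K^2$, and

$$\|Y(y)-vv^\top\|\le\|a\|_\infty^2\,\delta N\le\frac1{16q}.$$

By the spectral theorem, for every symmetric $Z$ there is $y$ with

$$\|Y(y)-Z\|\le\frac{\|Z\|_*}{16q},\qquad\max_{i,l}|y_{il}|\le2K^2\|Z\|_* .\tag{A.1}$$

**Step 2: exactness on a subspace.** Let $\Pi_0$ be an orthogonal projection of rank at most $2q$. Let $Z_0$ be symmetric with $\|Z_0\|_*\le2q$. We claim that some $y$ satisfies

$$(Y(y)-Z_0)\Pi_0=0,\qquad\|Y(y)-Z_0\|\le\tfrac14,\qquad\max_{i,l}|y_{il}|\le8qK^2.\tag{A.2}$$

We iterate as in the golfing scheme of Gross [31]. Given $Z_k$, choose $y_k$ by (A.1) and set

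$$E_k=(I-\Pi_0)(Y(y_k)-Z_k)(I-\Pi_0),\qquad Z_{k+1}=Z_k-Y(y_k)+E_k .$$

The matrix $Z_{k+1}$ has rank at most $4q$ and norm at most $2\|Y(y_k)-Z_k\|$. Hence $\|Z_{k+1}\|_*\le\|Z_k\|_*/2$, and $\sum_k\|Z_k\|_*\le4q$. For $y=\sum_ky_k$, telescoping gives $Y(y)-Z_0=\sum_kE_k$. This proves (A.2).

**Step 3: continuous choice.** Given $A$, let

$$S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\Pi=\chi(2^L|S|).$$

Both matrices have norm at most $1$ and the same range, of dimension at most $2q$. For each $Z\in\{S,\Pi\}$, apply Lemma 3 on the cube $\max|y_{il}|\le8qK^2$ to

$$g(A,y)=\max\big\{4^L\|(Y(y)-Z)\Pi\|,\ 2\|Y(y)-Z\|\big\}.$$

Its hypothesis follows from (A.2), with $\Pi_0$ the projection onto the range of $S$. We obtain matrices $Y_S$ and $Y_\Pi$ with $g\le1$. Their coefficients $y$ are Lipschitz in $A$ with constant $(2^Lqn)^C$.

**Step 4: the error.** Write $Y_\Pi=\Pi+Z'$, so that $\|Z'\|\le1/2$ and $\|Z'\Pi\|=\|\Pi Z'\|\le4^{-L}$. In the expansion of $(\Pi+Z')^L$, every word other than $\Pi^L$ and $Z'^L$ contains $Z'\Pi$ or $\Pi Z'$. Therefore

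$$\|Y_\Pi^L-\Pi^L\|\le2^{-L}+2^L4^{-L}=2\cdot2^{-L}.$$

Also $\|Y_S\|\le3/2$, $\|(Y_S-S)\Pi^L\|\le4^{-L}$ and $\|S\Pi^L-S\|\le2^{-L}$. Hence

$$\|Y_SY_\Pi^L-S\|\le5\cdot2^{-L}.$$

Let $\widehat A$ be the upper right block of $Y_SY_\Pi^L$. The $L+1$ factors have norm at most $3/2$, so $\widehat A$ is Lipschitz in $A$ with constant $(2^Lqn)^C$.

Finally, a ReLU NN computes a product of sparse matrices by carrying each vector $z$ as $(\varrho(z),\varrho(-z))$. This multiplies the number of weights by at most four. The bounds on size and depth follow. □

## References

[1] U. Shaham, A. Cloninger, R. R. Coifman, Provable approximation properties for deep neural networks, Appl. Comput. Harmon. Anal. 44 (2018) 537–557.

[2] J. Schmidt-Hieber, Deep ReLU network approximation of functions on a manifold, arXiv:1908.00695 (2019).

[3] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, J. Mach. Learn. Res. 21 (2020) 1–38.

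[4] M. Chen, H. Jiang, W. Liao, T. Zhao, Nonparametric regression on low-dimensional manifolds using deep ReLU networks, Inf. Inference 11 (2022) 1203–1253.

[5] Y. Jiao, G. Shen, Y. Lin, J. Huang, Deep nonparametric regression on approximate manifolds, Ann. Statist. 51 (2023) 691–716.

[6] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539 (2026).

[7] D. Labate, J. Shi, Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks, Neural Networks 174 (2024).

[8] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469–478.

[9] R. DeVore, B. Hanin, G. Petrova, Neural network approximation, Acta Numerica 30 (2021) 327–444.

[10] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, Found. Comput. Math. 22 (2022) 607–648.

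[11] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, in: Conference on Learning Theory, 2018, pp. 639–649.

[12] R. Hong, H. Ghoukasian, A. Kratsios, A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$, arXiv:2609.03129 (2026).

[13] P. Blagojević, W. Lück, G. M. Ziegler, On highly regular embeddings, Trans. Amer. Math. Soc. 368 (2016) 2891–2912.

[14] S. Bubeck, M. Sellke, A universal law of robustness via isoperimetry, J. ACM 70 (2023).

[15] C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[16] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[17] P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008) 419–441.

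[18] E. Aamari, C. Levrard, Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction, Discrete Comput. Geom. 59 (2018) 923–971.

[19] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[20] C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Minimax manifold estimation, J. Mach. Learn. Res. 13 (2012) 1263–1291.

[21] C. Fefferman, S. Mitter, H. Narayanan, Testing the manifold hypothesis, J. Amer. Math. Soc. 29 (2016) 983–1049.

[22] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, J. Comput. System Sci. 66 (2003) 671–687.

[23] T. M. Chan, Approximate nearest neighbor queries revisited, Discrete Comput. Geom. 20 (1998) 359–373.

[24] A. Z. Broder, On the resemblance and containment of documents, in: Compression and Complexity of Sequences, 1997, pp. 21–29.

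[25] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, 2003.

[26] F. John, Rotation and strain, Comm. Pure Appl. Math. 14 (1961) 391–413.

[27] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.

[28] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008) 1075–1095.

[29] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[30] Y. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010) 3491–3501.

[31] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011) 1548–1566.
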